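# A Short Convergence Proof for a Double Projection Algorithm for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We give a short proof of Zheng's global convergence theorem for a family of double projection algorithms in $\mathbb{R}^n$. The assumptions are Zheng's: the mapping is continuous, a solution exists, and every solution also solves the dual inequality. One algorithmic parameter, tacitly positive in the original, is explicitly required to be so. The separation property follows from one projection inequality, tested between the iterate and a solution. The argument that makes the line search finite also replaces the usual case analysis of the step sizes. The proof extends to Zheng's variant involving a nonexpansive mapping, provided that this mapping preserves the feasible set and fixes a solution. An example shows that the first proviso cannot be dropped.

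## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed, and convex, and let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuous. The variational inequality $\mathrm{VI}(C,f)$ asks for a point $x^*\in C$ with

$$\langle f(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

We write $\mathrm{SOL}(C,f)$ for the set of such points and $\Pi_K$ for the projection onto a nonempty closed convex set $K$. Our standing assumptions are that $\mathrm{SOL}(C,f)\neq\emptyset$ and that

$$\langle f(y),y-x^*\rangle\ge0,\quad\forall y\in C,\ \forall x^*\in\mathrm{SOL}(C,f).\tag{2}$$

Every pseudomonotone mapping [1] satisfies (2).

Projection methods for this problem go back to Korpelevich [2], and Iusem and Svaiter [3] gave a version with a line search along a feasible segment. In 1999, Solodov and Svaiter [4] used such a search to find a half-space that contains the solutions but not the iterate. They then projected the iterate onto the intersection of this half-space with $C$. In 2006, He [5] added a multiple of the residual to the normal of the half-space. In 2013, Zheng [6] introduced a three-parameter family of normals and, following He's method, proved convergence for the whole family [6, Theorem 10]. That theorem is our subject.

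Zheng's proof obtains separation by combining two projection inequalities. An error bound from [5] then shows that the step size times the squared residual tends to zero. Two cases follow, according to which factor vanishes, and one of them requires examining the last trial point rejected by the line search. The same case analysis appears in later work on related algorithms; see [7, Theorem 3.6], [8, Theorem 4.10], and [9, Lemma 4.2].

Our proof makes two changes.

1. For separation, we test the projection inequality only once, at a convex combination of the iterate and a solution. The weight is the ratio of two parameters of the algorithm. We have not found this choice in earlier work.
2. We prove that the line search is finite in a way that automatically applies to a whole neighborhood of a nonsolution. No cases and no rejected trial points are then needed. Such local uniformity of an Armijo rule is a classical idea for descent methods, for which we credit Polak [10].

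The surrounding Fejér monotonicity argument is that of [4–6]. In place of the error bound we use the Cauchy–Schwarz inequality, as in [8].

Section 2 contains two elementary lemmas, and Section 3 proves the theorem. Section 4 treats the variant with a nonexpansive mapping. Section 5 gives the example, and Section 6 concludes.

## 2. Preliminaries

The first lemma is textbook material; see, for example, [11].

**Lemma 1.** *Let $K\subset\mathbb{R}^n$ be nonempty, closed, and convex. For $v\in\mathbb{R}^n$, $q=\Pi_K(v)$, and $w\in K$,*

$$\langle v-q,w-q\rangle\le0,\tag{3}$$

$$\|q-w\|^2\le\|v-w\|^2-\|v-q\|^2.\tag{4}$$

*Moreover, $\Pi_K$ is nonexpansive.*

*Proof.* On $[0,1]$, the function $t\mapsto\|v-q-t(w-q)\|^2$ is smallest at $0$, which gives (3). Expanding $\|(v-q)-(w-q)\|^2$ gives (4). For $q'=\Pi_K(v')$, two instances of (3) add up to $\|q-q'\|^2\le\langle v-v',q-q'\rangle$, so $\|q-q'\|\le\|v-v'\|$. $\square$

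Fix $\sigma>0$, $\mu\in(0,\sigma^{-1})$, and $\gamma\in(0,1)$. The residual

$$r(x)=x-\Pi_C(x-\mu f(x))$$

is continuous. By (3), each of its zeros solves $\mathrm{VI}(C,f)$. The line search looks for an integer $m\ge0$ with

$$\langle f(x)-f(x-\gamma^m r(x)),\,r(x)\rangle\le\sigma\|r(x)\|^2.\tag{5}$$

**Lemma 2.** *If $r(\bar x)\ne0$, then there is one integer $m\ge0$ for which (5) holds at all $x$ in a neighborhood of $\bar x$.*

*Proof.* At $x=\bar x$, the right side of (5) is positive and the left side tends to $0$ as $m\to\infty$. Fix $m$ for which the inequality is strict. Both sides are continuous in $x$, so it remains true near $\bar x$. $\square$

## 3. The Double Projection Algorithm and Its Convergence

**Algorithm 3** (Zheng [6, Algorithm 6]). Take $x^0\in C$ and parameters $\omega>0$, $\alpha\in[0,\omega]$, and $\beta\ge0$. Put $\kappa=\omega(1-\mu\sigma)>0$. For $k=0,1,\dots$, do the following.

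*Step 1.* Terminate if $r(x^k)=0$.

*Step 2.* Let $m_k$ be the least $m\ge0$ for which (5) holds at $x^k$. Put $\eta_k=\gamma^{m_k}$ and $y^k=x^k-\eta_k r(x^k)$.

*Step 3.* Put

$$d^k=\alpha\eta_k r(x^k)+\beta f(x^k)+\omega\mu f(y^k),$$

$$C_k=\left\{v\in C:\ \kappa\eta_k\|r(x^k)\|^2\le\langle d^k,x^k-v\rangle\right\},\tag{6}$$

and $x^{k+1}=\Pi_{C_k}(x^k)$.

**Remark 4.** The conditions printed in [6] also allow $\omega=\alpha=0$, although the proof there needs $\omega>0$. This value has to be excluded, since it gives $x^k\in C_k$ and the iterates never move.

**Lemma 5.** *If $x^k\in C$, then $\mathrm{SOL}(C,f)\subset C_k$.*

*Proof.* Drop the index $k$ and write $r=r(x)$. Let $x^*$ be a solution, and put $u=x-x^*$ and $\theta=\alpha/\omega\in[0,1]$. The points $y=x-\eta r$ and $x-\theta u$ lie in $C$ by convexity. Applying (2) at $x$ and at $y$ gives

$$\langle f(x),u\rangle\ge0,\qquad\eta\langle f(y),r\rangle\le\langle f(y),u\rangle.\tag{7}$$

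Now take $v=x-\mu f(x)$ and $w=x-\theta u$ in (3). Since $\Pi_C(v)=x-r$, we get

$$\langle r-\mu f(x),\,r-\theta u\rangle\le0.$$

Expand this, discard the nonnegative term $\mu\theta\langle f(x),u\rangle$, and use (5):

$$\|r\|^2\le\theta\langle r,u\rangle+\mu\langle f(x),r\rangle\le\theta\langle r,u\rangle+\mu\langle f(y),r\rangle+\mu\sigma\|r\|^2.$$

Multiplying by $\omega\eta$ and using (7), we obtain

$$\kappa\eta\|r\|^2\le\alpha\eta\langle r,u\rangle+\omega\mu\langle f(y),u\rangle\le\langle d,u\rangle.$$

Thus $x^*\in C_k$. $\square$

**Theorem 6** (Zheng [6, Theorem 10]). *Let $C$ be nonempty, closed, and convex, let $f$ be continuous, and suppose that $\mathrm{SOL}(C,f)\ne\emptyset$ and (2) holds. Then Algorithm 3 is well defined, and it either terminates at a solution of $\mathrm{VI}(C,f)$ or generates a sequence converging to one.*

*Proof.* Step 2 is finite by Lemma 2, and the closed convex set $C_k\subset C$ is nonempty by Lemma 5. So the algorithm is well defined, and it can terminate only at a solution. Suppose that it does not terminate. By Lemma 5 and (4), every solution $x^*$ satisfies

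$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|x^k-x^{k+1}\|^2.\tag{8}$$

Hence $\{x^k\}$ is bounded and $x^k-x^{k+1}\to0$. The vectors $d^k$ are bounded too, being values of one continuous function at the bounded pairs $(x^k,\eta_k)$. Since $x^{k+1}\in C_k$,

$$\kappa\eta_k\|r(x^k)\|^2\le\langle d^k,x^k-x^{k+1}\rangle\longrightarrow0.\tag{9}$$

Let $x^{k_i}\to\bar x$. If $r(\bar x)\neq0$, then Lemma 2 gives $\eta_{k_i}\ge\gamma^m$ for a fixed $m$ and all large $i$, and (9) yields the contradiction $\kappa\gamma^m\|r(\bar x)\|^2\le0$. So $\bar x$ is a solution. By (8), the sequence $\|x^k-\bar x\|$ is nonincreasing. It has a subsequence tending to $0$, and therefore $x^k\to\bar x$. $\square$

**Remark 7.** The proof explains the restriction $0\le\alpha\le\omega$: it makes the test point $(1-\alpha/\omega)x^k+(\alpha/\omega)x^*$ a convex combination. The two projection inequalities used in [6], namely (8) and (21) there, correspond to the endpoints of this segment. Using the intermediate point removes the need to split $d^k$ and estimate the parts separately.

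## 4. The Modified Algorithm and Its Convergence

Let $S:\mathbb{R}^n\to\mathbb{R}^n$ be nonexpansive, let $F$ be the set of solutions of $\mathrm{VI}(C,f)$ that are fixed by $S$, and let $0<a\le a_k\le b<1$ for all $k$.

**Algorithm 8** (Zheng [6, Algorithm 11]). Start from $x^0\in C$ and form $C_k$ as in Algorithm 3, omitting Step 1. (If $r(x^k)=0$, then $m_k=0$.) Put

$$t^k=\Pi_{C_k}(x^k),\qquad x^{k+1}=a_kx^k+(1-a_k)S(t^k).$$

The next result is [6, Theorem 12] with the added hypothesis $S(C)\subset C$, without which that statement fails (Example 10). The auxiliary lemma on convex combinations of sequences [6, Lemma 5] is not needed.

**Theorem 9.** *Under the assumptions of Theorem 6, suppose that $S(C)\subset C$ and $F\ne\emptyset$. Then Algorithm 8 is well defined and $\{x^k\}$ converges to a point of $F$.*

*Proof.* By Lemmas 2 and 5 and induction, the iterates exist and lie in $C$. For $p\in F$, nonexpansiveness, Lemma 5, and (4) give

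$$\|S(t^k)-p\|^2\le\|t^k-p\|^2\le\|x^k-p\|^2-\|x^k-t^k\|^2.$$

Therefore

$$\begin{aligned}
\|x^{k+1}-p\|^2&=a_k\|x^k-p\|^2+(1-a_k)\|S(t^k)-p\|^2-a_k(1-a_k)\|x^k-S(t^k)\|^2\\
&\le\|x^k-p\|^2-(1-b)\|x^k-t^k\|^2-a(1-b)\|x^k-S(t^k)\|^2.
\end{aligned}\tag{10}$$

So $\{x^k\}$ is bounded, $x^k-t^k\to0$, and $x^k-S(t^k)\to0$.

Let $\bar x$ be a cluster point of $\{x^k\}$. The last two limits give $S(\bar x)=\bar x$. Since $t^k\in C_k$, relation (9) holds with $t^k$ in place of $x^{k+1}$, and Lemma 2 gives $r(\bar x)=0$ as before. Hence $\bar x\in F$, and (10) with $p=\bar x$ shows that $x^k\to\bar x$. $\square$

## 5. An Example

**Example 10.** Let $C=[0,\infty)\subset\mathbb{R}$, $f\equiv1$, and $S(x)=-x$. Then (2) holds and $F=\mathrm{SOL}(C,f)=\{0\}$. Take

$$\mu=\omega=1,\quad\sigma=\tfrac12,\quad\alpha=\beta=0,\quad a_k=\tfrac14,\quad x^0=1.$$

Since $f$ is constant, $\eta_k=1$ and $d^k=1$. The first iteration of Algorithm 8 gives $r(x^0)=1$, $C_0=[0,\tfrac12]$, $t^0=\tfrac12$, and $x^1=-\tfrac18$. Then $r(x^1)=-\tfrac18$, and

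$$C_1=\left\{v\ge0:\ \tfrac1{128}\le-\tfrac18-v\right\}=\emptyset.$$

Thus $x^2$ is undefined.

**Remark 11.** If $F\neq\emptyset$ but $S(C)\not\subset C$, one can apply Theorem 9 to the nonexpansive mapping $\Pi_C\circ S$ instead. This does not change $F$. Indeed, a point of $C$ fixed by $S$ is fixed by $\Pi_C\circ S$. Conversely, if $x=\Pi_C(S(x))$ and $p\in F$, then (4) gives

$$\|x-p\|^2\le\|S(x)-p\|^2-\|S(x)-x\|^2\le\|x-p\|^2-\|S(x)-x\|^2,$$

so $S(x)=x$.

## 6. Conclusion

For a solvable problem with a continuous mapping satisfying (2), the convergence of Zheng's algorithm rests on three facts. One projection inequality places the solutions in $C_k$, Fejér monotonicity makes the displacements vanish, and the step size stays away from zero near any nonsolution. The same facts handle the modified algorithm when $S$ preserves $C$ and fixes a solution. The rate estimate [6, Theorem 13] is a separate result and has not been treated here.
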